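# Tight Dimension Bounds for Embedding Doubling Metrics into Normed Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

An $n$-point doubling metric whose packing numbers grow with exponent $s$ embeds into $\ell_\infty$ with distortion $1+\epsilon$ and dimension $O(\epsilon^{-s}\log n)$. We ask whether the two factors must multiply, and whether a norm tailored to the metric can do better. For every fixed $s>1$, small $\epsilon$ and $n\ge\epsilon^{-2s}$, we construct such a metric that requires dimension $\Omega(\epsilon^{-s}\log n)$ in *every* normed space. For large doubling constant $\lambda\le n$ and distortion $2\le\beta\le c\log\lambda/\log\log\lambda$, we show that the optimal dimension over all norms is $\lambda^{\Theta(1/\beta)}\log n$.

For snowflakes the corresponding product can be avoided. For $\alpha\le1/2$ and the same range of $\epsilon$ and $n$, the optimal $\ell_\infty$ dimension for $1-\alpha$ snowflakes is $\Theta(\epsilon^{-s}\min\{\log n,\log(1/\epsilon)+1/\alpha\})$ if $s>1$, and $\Theta(\epsilon^{-s}\log(1/\epsilon))$ if $s<1$.

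## 1 Introduction

This paper concerns the number of dimensions that a normed space needs in order to hold a doubling metric with small distortion. A metric has *doubling constant* at most $\lambda$ if each ball is covered by $\lambda$ balls of half the radius. To state sharp exponents we use a finer parameter. A metric is *$(K,s)$-homogeneous* if, for all $0<r\le R$, a ball of radius $R$ contains at most $K(R/r)^s$ points with pairwise distances greater than $r$. Doubling constant $\lambda$ implies $(\lambda^2,\log\lambda)$-homogeneity, and $(K,s)$-homogeneity implies doubling constant at most $K2^s$.

Gupta, Krauthgamer and Lee [GKL03] embedded $n$-point doubling metrics into $\ell_\infty^{O(\log n)}$ with distortion $1+\epsilon$. Neiman [Nei16] gave a construction from nets with dimension $\lambda^{\log(1/\epsilon)+O(1)}\log n$. In the homogeneous setting it spends $O(\epsilon^{-s})$ coordinates on a scale, and reuses them after $O(\log n)$ scales. He observed that each parameter is needed separately, which gives a lower bound of order $\lambda+(1/\epsilon)^{\Omega(1)}+\log n$. So the upper bound is a product, while the lower bound is a sum.

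**Question 1.** *Must the cost of one scale be paid $\log n$ times? Does it help to choose the norm after seeing the metric?*

**Small Distortion:** The known bounds involving $\log n$ pass through Euclidean distortion and John's theorem. The spaces of Jaffe, Lee and Moharrami [JLM09] yield $\Omega(\log\lambda\cdot\log n)$ in this way. This route cannot give more, and cannot detect $\epsilon$, because the Euclidean distortion is always $O(\sqrt{\log\lambda\cdot\log n})$ [KLMN05]. We show that the full product is necessary, so that in the worst case no norm improves on $\ell_\infty$ by more than a constant factor.

**Theorem 1.** *For every $s>1$ there are $K,\epsilon_0,c>0$ with the following property. For all $0<\epsilon\le\epsilon_0$ and $n\ge\epsilon^{-2s}$, there is a $(K,s)$-homogeneous metric on at most $n$ points such that every normed space containing it with distortion $1+\epsilon$ has dimension at least $c\,\epsilon^{-s}\log n$.*

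We prove this in Section 4. We perturb a space of Laakso [Laa00] so that, at every scale, the norming functionals of any embedding must reproduce a Hadamard matrix of order about $\epsilon^{-s}$. Each scale then uses $\Omega(\epsilon^{-s})$ units of a quadratic energy whose total is at most a constant times the dimension. All scales use the same points, which keeps the exponent exact.

**Large Distortion:** General $n$-point metrics may require dimension $n^{\Omega(1/\beta)}$ in any normed space that contains them with distortion $\beta$. This is due to Matoušek [Mat96], and Naor [Nao17] proved it for expanders. For doubling metrics it gives $\lambda^{\Omega(1/\beta)}$. This cost is also multiplied by $\log n$.

**Theorem 2.** *There are absolute constants $c,\lambda_0>0$ such that the following holds for $n\ge\lambda\ge\lambda_0$ and $2\le\beta\le c\log\lambda/\log\log\lambda$. Some metric with at most $n$ points and doubling constant at most $\lambda$ requires dimension $\lambda^{\Omega(1/\beta)}\log n$ in every normed space containing it with distortion $\beta$. Every such metric embeds into $\ell_\infty$ with distortion $\beta$ and dimension $\lambda^{O(1/\beta)}\log n$.*

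The new part is the lower bound, proved in Section 5. The upper bound uses standard methods and is included in Appendix A.

**Snowflakes:** The $1-\alpha$ snowflake of $(X,d)$ is $(X,d^{1-\alpha})$. Assouad [Ass83] embedded doubling snowflakes in dimension independent of $n$, and embeddings into $\ell_\infty$ with distortion $1+\epsilon$ were given in [HPM06, GK11, Nei16]. For $\alpha\le1/2$, the construction of [Nei16] uses $O(\epsilon^{-s}\log(1/\epsilon)/\alpha)$ coordinates. (The logarithm appears in the construction, though not in the statement of the theorem there.) We show that $\log(1/\epsilon)$ and $1/\alpha$ need only be added, and that the logarithm cannot be removed.

**Theorem 3.** *Fix $s>0$ with $s\ne1$, and $K\ge K_0(s)$. Let $0<\epsilon\le\epsilon_0(s)$, $n\ge\epsilon^{-2s}$ and $0\le\alpha\le1/2$. Let $D$ be the least integer such that the $1-\alpha$ snowflake of every $(K,s)$-homogeneous metric on at most $n$ points embeds into $\ell_\infty^D$ with distortion $1+\epsilon$. Then, with constants depending only on $K$ and $s$,*

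$$D=\begin{cases}\Theta\big(\epsilon^{-s}\min\{\log n,\ \log(1/\epsilon)+1/\alpha\}\big)&\text{if }s>1,\\ \Theta\big(\epsilon^{-s}\log(1/\epsilon)\big)&\text{if }s<1.\end{cases}$$

Here $1/0=\infty$. The upper bounds are proved in Section 6 and the lower bounds in Section 7. We do not determine the case $s=1$. There our proofs give the first expression as an upper bound and the second as a lower bound.

## 2 Preliminaries

Logarithms are to base 2, $[q]=\{1,\dots,q\}$, and $\theta=1-\alpha\in[1/2,1]$. Balls $B(x,r)$ are closed. An *$r$-net* is a maximal set with pairwise distances greater than $r$.

A map $F$ into a normed space has distortion at most $\beta$ if, after rescaling, $d(x,y)/\beta\le\|F(x)-F(y)\|\le d(x,y)$ for all $x,y$. In the lower bounds we assume this scaling, and use $1/(1+\epsilon)\ge1-\epsilon$. The *signed coordinates* of $F:X\to\ell_\infty^D$ are the $2D$ functions $\pm F_1,\dots,\pm F_D$.

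By John's theorem [Joh48], every $D$-dimensional normed space carries a Euclidean norm $|\cdot|$ with

$$\|x\|\le|x|\le\sqrt D\,\|x\|.\tag{1}$$

A *Hadamard matrix* is a square $\pm1$ matrix with orthogonal columns. One exists whenever the order is a power of two.

## 3 The Laakso Space and Its Energy

We use a finite version of the spaces of [Laa00]. In contrast with the series-parallel Laakso graph, a random path across this space uses all edges equally often. We need this to obtain the exponent $s$.

### 3.1 Construction

Fix $s>1$, a depth $m$, and $b=2^p$, where $p\ge10$ is an integer with $p(s-1)\ge2$. Put

$$r_j=b^{-j},\qquad q_j=2^{\lfloor jp(s-1)\rfloor-\lfloor(j-1)p(s-1)\rfloor}.$$

Each $q_j$ is a power of two and at least 4. For $i\le k$,

$$\tfrac12\,b^{(s-1)(k-i)}\le q_{i+1}\cdots q_k\le2\,b^{(s-1)(k-i)}.\tag{2}$$

A *height* is a multiple of $r_m$ in $[0,1]$. Its *level* is the least $j\ge0$ for which it is a multiple of $r_j$. A *$j$-interval* is an interval $I=[ir_j,(i+1)r_j]\subseteq[0,1]$ with $i$ an integer. Its midpoint $t_I$ is a height when $j<m$. A *label* is a string $w\in[q_1]\times\dots\times[q_m]$, and $w_{<j}$, $w_{\le j}$ denote its prefixes.

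For each label $w$, take a path through the pairs $(t,w)$ in order of height, with edges of length $r_m$. Identify $(t,w)$ with $(t,w')$ whenever $t$ has level $j\ge1$ and $w,w'$ differ only in coordinate $j$. Let $X$ be the resulting vertex set and $\rho$ its shortest path metric. By (2), $|X|\le4b^{sm}$.

### 3.2 Analysis

**Lemma 1.** *(a) If $1\le k\le m$, the heights $t,t'$ lie in one $k$-interval, and $w_{<k}=w'_{<k}$, then $\rho((t,w),(t',w'))\le3r_k$.*

*(b) The space $(X,\rho)$ is $(b^{4s},s)$-homogeneous.*

*Proof.* A $k$-interval has an endpoint of level $k$, and contains heights of every level $k+1,\dots,m$. Walk from $t$ to one end, cross the interval while correcting coordinates $k,\dots,m$ of the label, and return to $t'$. This proves (a). It also shows that the diameter is at most 2.

For (b), let $r\le R$, where we may assume $r\le2$. Let $i$ be the largest index in $[m]$ with $r_i>2R$, or $i=0$ if there is none. Let $k$ be the smallest index in $[m]$ with $3r_k\le r$, or $k=m$ if there is none. Then $i\le k$ and $r_k\ge r/(3b)$. If $i<k$, then also $r_i\le2bR$.

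Paths of length at most $R$ from a given point stay in a range of heights of length $2R$. This range contains at most one height whose level is in $[i]$. So the points of the ball can be represented using at most $2b^{s-1}$ prefixes $w_{\le i}$. Each prefix has at most $2(6b^2R/r)^{s-1}$ extensions to $w_{\le k}$, and at most $8bR/r$ $k$-intervals cover the heights.

A $k$-interval and a prefix $w_{\le k}$ determine a set that has diameter at most $r$, by (a), or has at most two points. Hence a subset of the ball with pairwise distances greater than $r$ has size at most

$$64\cdot6^{s-1}b^{3s-2}(R/r)^s\le b^{4s}(R/r)^s.\qquad\square$$

Let $F$ map $X$ into a Euclidean space, and let $w$ be a uniformly random label. For $1\le k<m$, with $I$ an independent uniformly random $k$-interval, define

$$\Delta_k(t,w)=\mathbb E[F(t,w)\mid w_{\le k}]-\mathbb E[F(t,w)\mid w_{<k}],\qquad \mathcal E_k=r_k^{-2}\,\mathbb E|\Delta_k(t_I,w)|^2 .$$

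The next lemma is a martingale form of the usual Euclidean estimate for Laakso graphs [LP01, GKL03].

**Lemma 2.** *Let $M\le m$. If $|F(t+r_M,w)-F(t,w)|\le\Lambda r_M$ for every $M$-interval $[t,t+r_M]$ and every $w$, then $\sum_{k=1}^{M-1}\mathcal E_k\le\Lambda^2/2$.*

*Proof.* Write $\partial_e$ for the increment across an $M$-interval $e$. Martingale differences are orthogonal, so

$$\sum_k\mathbb E|\partial_e\Delta_k|^2\le\Lambda^2r_M^2.\tag{3}$$

At a height of level $k$, the value of $F$ does not depend on $w_k$, and so $\Delta_k=0$. Each $k$-interval $I$ has such an endpoint. For $k<M$, the midpoint $t_I$ is $r_k/(2r_M)$ steps of length $r_M$ away from it. By Cauchy–Schwarz,

$$|\Delta_k(t_I,w)|^2\le\frac{r_k}{2r_M}\sum_{e\subseteq I}|\partial_e\Delta_k|^2 .$$

Averaging over $w$ and the $1/r_k$ choices of $I$ gives $\mathcal E_k\le\frac1{2r_M}\sum_e\mathbb E|\partial_e\Delta_k|^2$. Sum over $k$, and apply (3) to each of the $1/r_M$ intervals $e$. ∎

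## 4 Lower Bound for Small Distortion

We now prove Theorem 1. Fix $b=b(s)$ as in Section 3. Let $m$ be maximal with $4b^{sm}\le n$, and put $L=\lfloor\log_b(1/(512\epsilon))\rfloor$. As $\epsilon$ is small and $n\ge\epsilon^{-2s}$, we have $L\ge2$ and

$$m-L-1\ge\frac{\log_bn}{2s}-3=\Omega(\log n).\tag{4}$$

### 4.1 Construction of the Metric

Let $\varphi_j(t)=\min\{\operatorname{dist}(t,r_j\mathbb Z),\,r_j/4\}$. Consider $1\le j\le m-L-1$, and write $k=j+L$.

The *window* of a $j$-interval $J$ is the $(j+1)$-interval $[t_J,t_J+r_{j+1}]$. It consists of $b^{L-1}$ $k$-intervals, and $\varphi_j=r_j/4$ on it. If $t$ is interior to the $i$-th $k$-interval of a window, the *address* of $(t,w)$ is

$$(i,w_{j+1},\dots,w_{k-1})\in A_j:=[b^{L-1}]\times[q_{j+1}]\times\dots\times[q_{k-1}].$$

The number $Q_j=|A_j|$ is a power of two, and $Q_j\ge b^{s(L-1)}/2=\Omega(\epsilon^{-s})$. Fix a Hadamard matrix $H$ indexed by $A_j\times A_j$.

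Put $\sigma(1)=-1$, $\sigma(3)=1$, and $\sigma=0$ elsewhere. For $a\in A_j$ define

$$c_a(t,w)=\begin{cases}\sigma(w_j)&\text{if }w_j\ne2\text{ and }(t,w)\text{ has address }a,\\ \frac12(-1)^{w_k}H(a,y)&\text{if }w_j=2\text{ and }(t,w)\text{ has address }y\in A_j,\\0&\text{otherwise,}\end{cases}$$

$$f_{j,a}(t,w)=\sigma(w_j)\varphi_j(t)+\tfrac1{32}\,c_a(t,w)\varphi_k(t).$$

Both summands respect the identifications in $X$. The first depends on $w$ only through $w_j$, and vanishes at heights of level $j$. The second depends on $w$ only through $w_{\le k}$, and vanishes at heights of level at most $k$. Checking single edges shows that their Lipschitz constants for $\rho$ are at most $1$ and $1/32$. Our metric is

$$d(x,x')=\max\Big\{\rho(x,x')/32,\ \max_{j,a}|f_{j,a}(x)-f_{j,a}(x')|\Big\}.\tag{5}$$

Since $\rho/32\le d\le2\rho$, it is $(64^sb^{4s},s)$-homogeneous.

### 4.2 Analysis of an Embedding

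A *site* is a choice of $j$, a $j$-interval $J$, and a prefix $w_{<j}$. Fix a site, and put $R=r_j/4$ and $\delta=r_k/128$. By the choice of $L$,

$$16\epsilon R\le\delta\le R.\tag{6}$$

Consider the pairs $(t_I,w)$ in which $I$ is a $k$-interval in the window of $J$ and $w$ has the given prefix. Among those with address $a$, choose $u_a$ with $w_j=1$ and $v_a$ with $w_j=3$. Let $Z_y$ consist of all those with address $y$ and $w_j=2$.

The next claim says that each point of $Z_y$ lies metrically between $u_a$ and $v_a$, at a position that records $H(a,y)$.

**Claim 3.** *For $a\ne a'$, we have $d(u_a,v_a)=2R+2\delta$ and $d(u_a,v_{a'})=2R+\delta$. For $z=(t_I,w)\in Z_y$,*

$$d(u_a,z)=R+\delta+\tfrac\delta2(-1)^{w_k}H(a,y),\qquad d(z,v_a)=R+\delta-\tfrac\delta2(-1)^{w_k}H(a,y).$$

*Proof.* For each of these pairs $\rho\le3r_j$, so the first term of (5) is less than $R$. The two points share $w_{<j}$, and their heights differ by at most $r_{j+1}$. So a function with index $j'<j$ contributes at most $r_{j+1}+3r_j/32<R$. A function with index $j'>j$ has absolute value at most $r_{j+1}/2$, and also contributes less than $R$.

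For the functions with index $j$,

$$f_{j,a''}(v_a)=-f_{j,a''}(u_a)=R+\delta\cdot\mathbf 1[a''=a],\qquad f_{j,a''}(z)=\tfrac\delta2(-1)^{w_k}H(a'',y).$$

In each of the four cases the maximum over $a''$ is attained at $a''=a$, and has the stated value. ∎

Let $F$ embed $(X,d)$ with distortion $1+\epsilon$ into a $D$-dimensional normed space. Define $\mathcal E_k$ using the Euclidean norm in (1).

The next proof draws on two known ideas. Points lying between antipodal pairs constrain embeddings into any norm, as in the bound for cycles in [LLR95]. Pairing with a Hadamard matrix in John's Euclidean structure is familiar from the study of sign matrices [LMSS07]. Here they give a bound on energy, which can be summed over scales.

**Lemma 4.** *For $1\le j\le m-L-1$, we have $\mathcal E_{j+L}\ge2^{-18}Q_j/(bq_j)$.*

*Proof.* Fix a site with index $j$, and write $Q=Q_j$. Let $\langle g_a,\cdot\rangle$ be a functional of dual norm one that takes the value $\|F(v_a)-F(u_a)\|$ at $F(v_a)-F(u_a)$. By (1), $|g_a|\le1$.

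For $z\in Z_y$ we have $\langle g_a,F(z)-F(u_a)\rangle\le d(u_a,z)$. In the other direction, Claim 3 and (6) give

$$\langle g_a,F(z)-F(u_a)\rangle\ge(1-\epsilon)d(u_a,v_a)-d(z,v_a)\ge d(u_a,z)-\delta/4 .$$

Let $x_y$ be the average of $(-1)^{w_k}F(t_I,w)$ over the pairs in $Z_y$, that is, over $w_k,\dots,w_m$. The sign $(-1)^{w_k}$ has mean zero, since $q_k$ is even. The two bounds and Claim 3 therefore imply

$$\big|\langle g_a,x_y\rangle-\tfrac\delta2H(a,y)\big|\le\delta/4 .$$

By Cauchy–Schwarz and the orthogonality of the columns of $H$,

$$\frac{Q^2\delta}4\le\sum_a\Big\langle g_a,\sum_yH(a,y)x_y\Big\rangle\le\sqrt Q\,\Big(Q\sum_y|x_y|^2\Big)^{1/2}.$$

So the average of $|x_y|^2$ over $y$ is at least $Q\delta^2/16$.

Now $x_y=\mathbb E[(-1)^{w_k}\Delta_k(t_I,w)\mid w_{<k}]$, and hence $|x_y|^2\le\mathbb E[\,|\Delta_k(t_I,w)|^2\mid w_{<k}]$. For a random $k$-interval $I$ and label $w$, the probability that $I$ lies in a window and $w_j=2$ is $1/(bq_j)$. Given this event, the site and the address are uniform. Thus $\mathcal E_k\ge Q\delta^2/(16bq_jr_k^2)$, which is the stated bound. ∎

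Since $d\le2\rho$, Lemma 2 applies with $M=m$ and $\Lambda=2\sqrt D$. By Lemma 4, (2) and (4),

$$2D\ge\sum_{j=1}^{m-L-1}\mathcal E_{j+L}=\Omega(\epsilon^{-s}\log n).$$

This proves Theorem 1.

## 5 Lower Bound for Large Distortion

To prove the lower bound of Theorem 2, we place an expander at every scale, as in [JLM09]. We then compare two norms along a random walk, following an idea of Naor [Nao17, Nao18]. Constants in this section are absolute.

### 5.1 Construction

Let $b=2^p$ be the largest power of two with $b^9\le\lambda$. Take the space of Section 3 with $s=2$, so that $q_j=b$, and with $m$ maximal subject to $4b^{2m}\le n$. Then $m-1=\Omega(\log n/\log\lambda)$.

Let $G$ be a regular multigraph of constant degree on $[b]$, whose random walk matrix $P$ has all nontrivial eigenvalues in $[-1/2,1/2]$ (see [HLW06]). All entries of $P^p$ are positive, so $G$ has diameter at most $p$. As the degree is bounded, the average distance in $G$ is at least $c_0p$ for a constant $c_0>0$.

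For $j\in[m]$ and $v\in[b]$, the function $f_{j,v}(t,w)=\varphi_j(t)\,d_G(v,w_j)/p$ is well defined on $X$ and 1-Lipschitz for $\rho$. Put

$$d(x,x')=\max\Big\{\rho(x,x')/p,\ \max_{j,v}|f_{j,v}(x)-f_{j,v}(x')|\Big\}.$$

Then $\rho/p\le d\le\rho$. By Lemma 1, the doubling constant is at most $4p^2b^8\le\lambda$.

### 5.2 Proof

Let $F$ have distortion $\beta$ in a $D$-dimensional normed space, and use (1) again. Fix $1\le j<m$, a $j$-interval $J$ and a prefix $w_{<j}$. For $v\in[b]$, let $\Phi(v)$ be the value of $\Delta_j(t_J,w)$ when $w_j=v$. The function $\Phi$ has mean zero.

Consider two points at height $t_J$ whose labels differ only in coordinate $j$, where they equal $v$ and $v'$. They satisfy $\rho\le r_j$, so their distance in $d$ lies between $r_jd_G(v,v')/(4p)$ and $r_jd_G(v,v')/p$. By Lemma 1(a), changing the later coordinates moves a point by at most $3r_{j+1}$. Therefore

$$\frac{r_jd_G(v,v')}{4p}-\frac{6r_j}b\le\|\Phi(v)-\Phi(v')\|\cdot\beta+\frac{6r_j(\beta-1)}b,\qquad\|\Phi(v)-\Phi(v')\|\le\frac{r_jd_G(v,v')}p .$$

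The first inequality says that $\|\Phi(v)-\Phi(v')\|\ge r_jd_G(v,v')/(4p\beta)-6r_j/b$. Average it over $v,v'$. Since $\beta\le\log\lambda$ and $\lambda$ is large, we get $\mathbb E\|\Phi\|\ge2c_1r_j/\beta$, where $c_1=c_0/32$.

Let $\ell=\lfloor c_1p/\beta\rfloor$. The second inequality gives $\|\Phi-P^\ell\Phi\|\le c_1r_j/\beta$ at every vertex. Hence

$$c_1r_j/\beta\le\mathbb E\|P^\ell\Phi\|\le\big(\mathbb E|P^\ell\Phi|^2\big)^{1/2}\le2^{-\ell}\big(\mathbb E|\Phi|^2\big)^{1/2}.$$

It follows that $\mathcal E_j\ge c_1^2b^{2c_1/\beta}/(4\beta^2)$. Lemma 2 with $M=m$ and $\Lambda=\sqrt D$, together with $b\ge\lambda^{1/10}$, yields

$$D=\Omega\Big(\frac{\lambda^{c_1/(5\beta)}\log n}{\beta^2\log\lambda}\Big).$$

For $\beta\le c\log\lambda/\log\log\lambda$ and $c$ small enough, this is at least $\lambda^{c_1/(10\beta)}\log n$.

## 6 Embedding Snowflakes into $\ell_\infty$

Here we prove the upper bounds of Theorem 3. Let $(X,d)$ be any $(K,s)$-homogeneous metric on at most $n$ points, and let $\epsilon\le1/20$.

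We use colored nets as in [Ass83, HPM06, Nei16]. Those constructions add the contributions of different scales, so for distortion $1+\epsilon$ a coordinate is reused only after its slope has decayed by a factor of $\epsilon$. We overwrite the coordinate locally instead, and for this a decay by a factor of 2 suffices.

### 6.1 Construction

For $\tau>0$, let $d_\tau$ be the shortest path pseudometric obtained by resetting all distances at most $\tau$ to zero. This contraction is a standard device, also used in [Nei16].

**Claim 5.** *If $R=d(x,y)\ge\tau$, then $R-d_\tau(x,y)\le\tau\min\{n,\,2K(R/\tau)^s\}$.*

*Proof.* Among the shortest paths from $x$ to $y$ for the new weights, take one with the fewest edges. Its vertices $x_0,x_1,\dots$ are distinct, and nonconsecutive ones are more than $\tau$ apart. Let $k$ be the first index with $d(x,x_k)\ge R$. Then $R\le d_\tau(x,y)+k\tau$ and $k\le n$. The vertices with even index below $k$ lie in $B(x,R)$, so $k\le2K(R/\tau)^s$. ∎

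Let $M$ be the least integer that satisfies at least one of the following:

1. $M\ge\log(2/\epsilon^2)+1/\alpha$;
2. $M\ge\log(2/\epsilon^2)+\log(n/\epsilon)$;
3. $s<1$ and $M\ge\log(2/\epsilon^2)+\log(2K/\epsilon)/(1-s)$.

For $i\in\mathbb Z$, put $\psi_i(t)=\min\{t^\theta,\,2^{-i\alpha}t\}$.

**Lemma 6.** *There are pseudometrics $e_i\le\psi_i(d)$ on $X$, for $i\in\mathbb Z$, such that*

*(a) $e_i(x,y)\ge(1-\epsilon)d(x,y)^\theta$ whenever $d(x,y)\ge2^i$;*

*(b) $e_{i+M}(x,y)\le e_i(x,y)/2$ whenever $d(x,y)\le2^{i+1}/\epsilon^2$.*

*Proof.* The function $\psi_i$ is concave and increasing, and vanishes at 0. So it takes pseudometrics to pseudometrics.

In case 1, let $e_i=\psi_i(d)$. Then (a) is immediate. For $0<t\le2^{i+1}/\epsilon^2$ we have $\psi_{i+M}(t)/\psi_i(t)\le(2^{1-M}/\epsilon^2)^\alpha\le1/2$, which is (b).

In cases 2 and 3, let $e_i=\psi_i(d_{\tau_i})$ with $\tau_i=2^{i+1-M}/\epsilon^2$. The left side of (b) is then zero. When $d(x,y)\ge2^i$, Claim 5 gives $d_{\tau_i}(x,y)\ge(1-\epsilon)d(x,y)$, and (a) follows by concavity. ∎

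For each $i$ take an $\epsilon2^i$-net. Color it greedily with at most $K(288/\epsilon)^s$ colors, so that points of the same color are more than $288\cdot2^i$ apart. The embedding has one coordinate $f$ for each color and each residue class modulo $M$. Its dimension is thus at most $K(288/\epsilon)^sM$.

Fix a color and a residue class. We define functions $g_i$, for $i$ in the class, from large $i$ to small. Put $g_i=0$ when $2^i>\operatorname{diam}(X)$. Otherwise write $r=2^i$ and $g=g_{i+M}$. For each point $u$ of the given color in the $i$-th net, let

$$C_u(x)=g(u)-5r^\theta+e_i(u,x).$$

The balls $B(u,144r)$ are disjoint. Put $g_i=\min\{g,C_u\}$ on $B(u,144r)$, and $g_i=g$ outside these balls. Finally let $f=\lim_{i\to-\infty}g_i$. The limit exists by part (b) of the next lemma.

**Lemma 7.** *For each $i$ in the class, with $r=2^i$:*

*(a) $|g_i(x)-g_i(y)|\le e_i(x,y)$ whenever $d(x,y)\le r/\epsilon^2$;*

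*(b) $0\le g_{i+M}-g_i\le5r^\theta$;*

*(c) $g_i=C_u$ on $B(u,3r)$ for each center $u$ used at step $i$.*

*Proof.* We use downward induction, the case $r>\operatorname{diam}(X)$ being trivial. By (a) for $i+M$ and Lemma 6(b),

$$|g(x)-g(y)|\le e_i(x,y)/2\qquad\text{whenever }d(x,y)\le2r/\epsilon^2.\tag{7}$$

So for $d(u,x)\le2r/\epsilon^2$,

$$\tfrac12e_i(u,x)-5r^\theta\le C_u(x)-g(x)\le\tfrac32e_i(u,x)-5r^\theta .$$

The left inequality gives (b). The right one gives (c), since $e_i(u,x)\le3r^\theta$ on $B(u,3r)$. If $d(u,x)>144r$, then $e_i(u,x)\ge12(1-\epsilon)r^\theta$, and the left side is positive. Hence $g_i\le C_u$ on all of $B(u,2r/\epsilon^2)$.

Now let $d(x,y)\le r/\epsilon^2$. If $g_i(y)=g(y)$, then $g_i(x)-g_i(y)\le g(x)-g(y)\le e_i(x,y)$ by (7). Otherwise $g_i(y)=C_u(y)$ for some $u$ with $d(u,y)\le144r$. Then $d(u,x)\le2r/\epsilon^2$, and so

$$g_i(x)-g_i(y)\le C_u(x)-C_u(y)\le e_i(x,y).$$

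Exchanging $x$ and $y$ completes the proof of (a). ∎

Summing Lemma 7(b) over the later steps gives

$$0\le g_i-f\le10\cdot2^{(i-M)\theta}.\tag{8}$$

### 6.2 Expansion Bound

Fix $x\ne y$ and a coordinate $f$. Choose $i$ in its residue class with $2^{i-M}<\epsilon^2d(x,y)\le2^i$. By Lemma 7(a), (8) and $\theta\ge1/2$,

$$|f(x)-f(y)|\le d(x,y)^\theta+10\big(\epsilon^2d(x,y)\big)^\theta\le(1+10\epsilon)\,d(x,y)^\theta .$$

### 6.3 Contraction Bound

Let $r=2^i\le d(x,y)<2r$. Choose $u$ in the $i$-th net with $d(u,x)\le\epsilon r$, and let $f$ be the coordinate given by the color of $u$ and the residue of $i$. Both $x$ and $y$ lie in $B(u,3r)$, and $e_i(u,x)\le\epsilon r^\theta$. By Lemma 7(c), (8) and $2^{-M}\le\epsilon^2$,

$$f(y)-f(x)\ge e_i(u,y)-e_i(u,x)-10\epsilon r^\theta\ge e_i(x,y)-12\epsilon r^\theta\ge(1-13\epsilon)\,d(x,y)^\theta .$$

So the distortion is $1+O(\epsilon)$. After dividing $\epsilon$ by an absolute constant, the three choices of $M$ give the upper bounds of Theorem 3.

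## 7 Lower Bounds for Snowflakes

We prove two bounds under the assumptions of Theorem 3. For $s<1$ the second one is the required bound. For $s>1$ their maximum is.

### 7.1 The Term $1/\alpha$

**Lemma 8.** *Let $s>1$, and let $(X,d)$ be the metric of Section 4. If $F$ embeds $(X,d^\theta)$ into $\ell_\infty^D$ with distortion $1+\epsilon$, then $D=\Omega(\epsilon^{-s}\min\{\log n,1/\alpha\})$.*

*Proof.* Fix a site with index $j$. For each $a\in A_j$, choose a signed coordinate $g_a$ with

$$g_a(v_a)-g_a(u_a)\ge(1-\epsilon)(2R+2\delta)^\theta .$$

Suppose $g_a=g_{a'}$ for some $a\ne a'$. Add the two inequalities, and regroup the terms into the pairs $(u_a,v_{a'})$ and $(u_{a'},v_a)$. Claim 3 and (6) give

$$1-\epsilon\le\Big(\frac{2R+\delta}{2R+2\delta}\Big)^\theta\le1-\frac\delta{8R}\le1-2\epsilon,$$

which is impossible. So the $g_a$ involve at least $Q_j/2$ different coordinates.

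By Lemma 1(a), a point $(t_J,w)$ with the prefix of the site is within $6r_{j+1}$ of every $u_a$ if $w_j=1$. It is within $6r_{j+1}$ of every $v_a$ if $w_j=3$. From any point of the first kind to any point of the second, each $g_a$ therefore increases by at least

$$(1-\epsilon)(r_j/2)^\theta-2(6r_j/b)^\theta\ge r_j/4 .$$

Hence the values of $\Delta_j(t_J,w)$ for $w_j=1$ and $w_j=3$ differ by at least $r_j/4$ in $Q_j/2$ coordinates. For the standard Euclidean norm on $\mathbb R^D$, this gives $\mathcal E_j\ge Q_j/(64q_j)$.

Let $M=1+\min\{m-L-1,\lfloor1/\alpha\rfloor\}$. Then $M\alpha\le3/2$, so $(2r_M)^\theta\le2b^{3/2}r_M$. Lemma 2 applies with $\Lambda=2b^{3/2}\sqrt D$, and gives $D=\Omega((M-1)\epsilon^{-s})$. Now use (4). ∎

### 7.2 The Term $\log(1/\epsilon)$

**Lemma 9.** *For every $s>0$, $0<\epsilon\le\epsilon_0(s)$ and $\theta\in[1/2,1]$, there is a $(2^{s+1},s)$-homogeneous metric $(X,d)$ on at most $\epsilon^{-2s}$ points such that embedding $(X,d^\theta)$ into $\ell_\infty^D$ with distortion $1+\epsilon$ requires $D=\Omega(\epsilon^{-s}\log(1/\epsilon))$.*

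Bounding $\ell_\infty$ dimension through covers of a bipartite graph goes back at least to Ball [Bal90]. We place such a graph at every node in the top levels of a binary tree. We also give each level its own slope, so that one coordinate can rarely serve two levels at the same place.

*Proof.* **The metric.** Let $\gamma=2^{-1/s}$, and let $h$ be maximal with $\gamma^{2h}>20\epsilon$. Thus $4^h=\Theta(\epsilon^{-s})$. Put

$$\ell=\lfloor c_sh\rfloor,\qquad\zeta=\gamma^{2h}/10,\qquad\kappa=\frac{\gamma^{2\ell}}{20\,\ell\,2^\ell},\qquad\xi=3\gamma^{h/2}.$$

Here $c_s\in(0,1/2]$ is small enough that $\kappa>2\xi$ for all large $h$. Let $X=\{0,1\}^{\ell+2h}$, so that $|X|\le\epsilon^{-2s}$, and let $\mu$ be the uniform probability measure on $X$. Let $\pi(x)\in\{0,\dots,2^\ell-1\}$ be the integer written in digits $\ell+1,\dots,2\ell$ of $x$.

Suppose the longest common prefix of $x\ne y$ has length $j$. If $j\ge\ell$, put $d(x,y)=\gamma^j$. If $j<\ell$, read the $2h$ digits of $x$ after position $j+1$ as a pair $(x',x'')\in\mathbb F_{2^h}^2$, and do the same for $y$. Call $x$ and $y$ *incident* if $x''+y''=x'y'$, and define

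$$d(x,y)^\theta=\gamma^{j\theta}\big(1+\zeta\cdot\mathbf 1[x,y\text{ incident}]\big)+\kappa j\big(\pi(x)+\pi(y)\big).$$

In both cases $d(x,y)=\gamma^j(1+e)^{1/\theta}$ for some $0\le e\le1/5$. In particular $\gamma^j\le d(x,y)\le2\gamma^j$.

To check the triangle inequality, name three distinct strings so that $x,z$ have a longest common prefix of length $i$, and $y$ has one of length $j<i$ with each of them. Then $d(x,z)\le2\gamma^j\le d(x,y)+d(y,z)$. The function $(1+e)^{1/\theta}$ is 3-Lipschitz on $[0,1/5]$, so also

$$|d(x,y)-d(z,y)|\le3\gamma^j\zeta\cdot\mathbf 1[i\le j+2h]+3\kappa\ell2^\ell\cdot\mathbf 1[i<2\ell]\le\gamma^i\le d(x,z).$$

Thus $d$ is a metric. Counting prefixes shows that it is $(2^{s+1},s)$-homogeneous.

**Every node needs many coordinates.** Fix an embedding into $\ell_\infty^D$. Let $g$ be a signed coordinate, and let $c$ be a string of length $j+1$, where $0\le j<\ell$. Among the sets of strings that extend $c$, let $S(g,c)$ be a largest one on which $g-\kappa j\pi$ varies by at most $\xi$.

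Fix a string $v$ of length $j<\ell$. Choose one extension $x$ of $v0$ for each value of $(x',x'')$, and one extension $y$ of $v1$ for each value of $(y',y'')$. Incidence defines a bipartite graph on these strings with $8^h$ edges and no 4-cycle. The neighbors of a given $x$ have distinct values $y'$, and the neighbors of a given $y$ have distinct values $x'$. Put

$$A(x)=g(x)+\kappa j\pi(x),\qquad B(y)=g(y)-\kappa j\pi(y),\qquad E_g=\{(x,y):B(y)-A(x)>\gamma^{j\theta}\}.$$

Since $g$ is 1-Lipschitz for $d^\theta$, every pair in $E_g$ is incident and satisfies $B(y)-A(x)\le\gamma^{j\theta}+\zeta$. Since $\zeta>2\epsilon$, every incident pair lies in some $E_g$.

Let $x^*$ minimize $A$ and let $y^*$ maximize $B$. If $(x,y)\in E_g$, then $(x^*,y)$, $(x,y^*)$ and $(x^*,y^*)$ are in $E_g$ as well. There is no 4-cycle, so every pair in $E_g$ contains $x^*$ or $y^*$.

For each $y$ with $(x^*,y)\in E_g$, take all strings that agree with $y$ in the first $j+1+h$ digits. These sets are disjoint. On each of them $\pi$ is constant and $g$ varies by at most $\gamma^{h/2}$. So on their union $g-\kappa j\pi$ varies by at most $\zeta+2\gamma^{h/2}\le\xi$. Hence at most $2^{j+1+h}\mu(S(g,v1))$ pairs of $E_g$ contain $x^*$. In the same way, at most $2^{j+1+h}\mu(S(-g,v0))$ pairs contain $y^*$. Summing over $g$, then over the $2^j$ strings $v$, and then over $j$, we obtain

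$$\sum_g\sum_c\mu(S(g,c))\ge\ell\,4^h/2.\tag{9}$$

**One coordinate contributes little.** Fix $g$. Two sets $S(g,c)$ and $S(g,c')$ with $c\ne c'$ can meet only if one string, say $c'$, extends the other. Their slopes $\kappa j$ and $\kappa j'$ then differ by at least $\kappa$. On their intersection, $\kappa(j'-j)\pi$ varies by at most $2\xi<\kappa$, so $\pi$ is constant there. The intersection thus contains at most a $2^{-\ell}$ fraction of the extensions of $c'$. By inclusion–exclusion,

$$\sum_c\mu(S(g,c))\le1+\binom\ell2 2^{-\ell}\le2 .$$

There are $2D$ signed coordinates, so (9) gives $D\ge\ell\,4^h/8=\Omega(\epsilon^{-s}\log(1/\epsilon))$. ∎

## References

[Ass83] P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France*, 111(4):429–448, 1983.

[Bal90] K. Ball. Isometric embedding in $\ell_p$-spaces. *European J. Combin.*, 11:305–311, 1990.

[Fil24] A. Filtser. On sparse covers of minor free graphs, low dimensional metric embeddings, and other applications. arXiv:2401.14060, 2024.

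[GK11] L.-A. Gottlieb and R. Krauthgamer. A nonlinear approach to dimension reduction. In *SODA*, pages 888–899, 2011.

[GKL03] A. Gupta, R. Krauthgamer, and J. R. Lee. Bounded geometries, fractals, and low-distortion embeddings. In *FOCS*, pages 534–543, 2003.

[HLW06] S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bull. Amer. Math. Soc.*, 43:439–561, 2006.

[HPM06] S. Har-Peled and M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. *SIAM J. Comput.*, 35(5):1148–1184, 2006.

[JLM09] A. Jaffe, J. R. Lee, and M. Moharrami. On the optimality of gluing over scales. In *APPROX/RANDOM*, pages 190–201, 2009.

[Joh48] F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, pages 187–204, 1948.

[KLMN05] R. Krauthgamer, J. R. Lee, M. Mendel, and A. Naor. Measured descent: a new embedding method for finite metrics. *Geom. Funct. Anal.*, 15(4):839–858, 2005.

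[Laa00] T. J. Laakso. Ahlfors $Q$-regular spaces with arbitrary $Q>1$ admitting weak Poincaré inequality. *Geom. Funct. Anal.*, 10:111–123, 2000.

[LLR95] N. Linial, E. London, and Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. *Combinatorica*, 15(2):215–245, 1995.

[LMSS07] N. Linial, S. Mendelson, G. Schechtman, and A. Shraibman. Complexity measures of sign matrices. *Combinatorica*, 27:439–463, 2007.

[LP01] U. Lang and C. Plaut. Bilipschitz embeddings of metric spaces into space forms. *Geom. Dedicata*, 87:285–307, 2001.

[Mat96] J. Matoušek. On the distortion required for embedding finite metric spaces into normed spaces. *Israel J. Math.*, 93:333–344, 1996.

[Nao17] A. Naor. A spectral gap precludes low-dimensional embeddings. In *SoCG*, 2017. arXiv:1611.08861.

[Nao18] A. Naor. Metric dimension reduction: a snapshot of the Ribe program. In *Proc. ICM*, 2018. arXiv:1809.02376.

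[Nei16] O. Neiman. Low dimensional embeddings of doubling metrics. *Theory Comput. Syst.*, 58(1):133–152, 2016. Our comparisons refer to the version of July 24, 2013.

## A The Upper Bound in Theorem 2

We combine the sampling argument of [Mat96] with the Local Lemma, in the manner of [GKL03]. See [Fil24] for a related approach through sparse covers. For $\beta<240$, Section 6 with $\alpha=0$ and constant $\epsilon$ already gives dimension $\lambda^{O(1)}\log n$. So assume $\beta\ge240$, and let $t=\lfloor\beta/240\rfloor$.

### A.1 A Single Scale

Let $r=2^i$ and $\eta=r/(10t)$. Take an $r/8$-net $N$ and an $\eta/4$-net $N'$. Consider $x,y\in N'$ with $r/2\le d(x,y)\le3r$. For $0\le\ell\le t$, let $A_\ell$ be the set of points of $N$ within $r/8+\ell\eta$ of $x$ if $\ell$ is even, and of $y$ if $\ell$ is odd.

Consecutive sets are disjoint, and $1\le|A_\ell|\le\lambda^2$. So $|A_{\ell+1}|\le\lambda^{2/t}|A_\ell|$ for some $\ell<t$. Choose an integer $1\le h\le2\log\lambda+2$ with $1/4<2^{-h}|A_{\ell+1}|\le1/2$. A random subset of $N$ of density $2^{-h}$ meets $A_\ell$ and misses $A_{\ell+1}$ with probability at least $\lambda^{-2/t}/16$.

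For each $h$ in this range, draw $k$ independent subsets. The event that none of them works for $x,y$ has probability at most $\exp(-k\lambda^{-2/t}/16)$. It depends only on the choices made within $r/4$ of $x$ or $y$, so it is independent of the family of all but $\lambda^{O(\log2t)}$ of the other such events. The Lovász Local Lemma says that events of probability at most $q$, with dependency degree at most $\nu$, can all be avoided if $eq(\nu+1)\le1$. So $k=O(\lambda^{2/t}\log\lambda\log2t)$ suffices.

We obtain $O(\lambda^{2/t}\log^3\lambda)$ sets $S_{i,a}$. Let $x,y\in X$ satisfy $r\le d(x,y)<2r$. Passing to their nearest points in $N'$ shows that, for some $a$, the function $\min\{r,d(\cdot,S_{i,a})\}$ differs by at least $\eta/2$ between $x$ and $y$.

### A.2 Combining the Scales

Let $\tau_i=2^i/n^3$ and $M=\lceil\log(2n^3)\rceil$. For each $a$ and each residue class modulo $M$, take the coordinate

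$$x\mapsto\sum_i\min\{2^i,\ d_{\tau_i}(x,S_{i,a})\},$$

where $i$ runs over the class subject to $2^i\le\operatorname{diam}(X)$.

Fix $x\ne y$. The terms with $\tau_i\ge d(x,y)$ agree at $x$ and $y$. Those with $2^i\le d(x,y)$ contribute at most $2d(x,y)$ in total. At most one other term remains, and it contributes at most $d(x,y)$. So the expansion is at most 3.

Now let $r=2^i\le d(x,y)<2r$, and consider the coordinate containing the set found in A.1. The larger scales contribute nothing, and the smaller ones at most $r/n^3$. By Claim 5, replacing $d$ with $d_{\tau_i}$ loses at most $r/n^2$. The coordinate therefore differs by at least

$$\frac r{20t}-\frac r{n^2}-\frac r{n^3}\ge\frac{d(x,y)}{80t}.$$

The distortion is at most $240t\le\beta$. The dimension is $O(\lambda^{2/t}\log^3\lambda\cdot\log n)$, which is $\lambda^{O(1/\beta)}\log n$ in the range of Theorem 2.
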